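\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, hyperref}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\qd}{\mathrm{qd}}
\newcommand{\ind}{\mathrm{ind}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\numberwithin{equation}{section}

\begin{document}

\title[Subspaces with prescribed Friedrichs numbers]{Sharp dimension estimates for subspaces with prescribed Friedrichs numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical estimates for the rate of convergence in the method of alternating projections are expressed through the pairwise Friedrichs numbers of the subspaces involved. Darwin, Jha, Roy, Seifert, Steele and Stigant showed that for $N$ subspaces these numbers can be prescribed at will, and that a space of dimension $N(N-1)$ suffices when all of them are less than 1. We ask how many dimensions are really needed in the worst case, and we prove that the answer is of order exactly $N\log N$. The upper bound comes from an explicit construction, and the lower bound from a structural analysis of projections which fail to commute only along the edges of a bipartite graph without 4-cycles. We then turn to the two classes of subspaces for which the convergence estimates are valid, where the answer is quite different: it is $N^2/4+O(N)$ for pairwise quasi-disjoint subspaces and $N^2/2+O(N\log^2N)$ for independent subspaces.
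\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider $N\ge2$ closed subspaces $M_1,\dotsc,M_N$ of a Hilbert space $X$ over $\FF\in\{\RR,\CC\}$. Write $M$ for their intersection and $P_1,\dotsc,P_N,P_M$ for the associated orthogonal projections. By a theorem of Halperin \cite{Hal62} the powers of $T=P_N\cdots P_1$ converge strongly to $P_M$, and this is the basis of the \emph{method of alternating projections}. The speed of the method is traditionally estimated by means of the \emph{Friedrichs numbers}
$$c(M_k,M_\ell)=\|P_kP_\ell-P_{M_k\cap M_\ell}\|,\quad 1\le k,\ell\le N,$$
which are the cosines of the angles between the subspaces. Kayalar and Weinert \cite{KaWe88} proved that
\begin{equation}\label{eq:rate}
\|T^n-P_M\|\le c(M_1,M_N)^{n-1}\prod_{k=1}^{N-1}c(M_k,M_{k+1})^n,\quad n\ge1,
\end{equation}
whenever the subspaces are \emph{independent}, meaning that the sum of the spaces $M_k\cap M^\perp$ is direct. Deutsch and Hundal \cite{DeHu97} showed that it is enough for them to be \emph{pairwise quasi-disjoint}, meaning that $M_k\cap M_\ell=M$ for $k\ne\ell$.

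In their study of the orderings which optimise \eqref{eq:rate}, Darwin, Jha, Roy, Seifert, Steele and Stigant \cite{DJRSSS17} introduced the \emph{Friedrichs matrix} $(c(M_k,M_\ell))_{k,\ell}$ of a collection of subspaces. They proved that every symmetric matrix with zero diagonal and entries in $[0,1]$ is a Friedrichs matrix. An entry equal to 1 forces $X$ to be infinite-dimensional, so let us call a symmetric matrix \emph{admissible} if it has zero diagonal and entries in $[0,1)$. For admissible matrices the proof of \cite[Theorem~2.1]{DJRSSS17} devotes a separate plane to each pair of indices, and produces independent subspaces of $\FF^{N(N-1)}$.

How large does the space have to be? Given an admissible matrix $C$, let $d(C)$ be the least dimension of a Hilbert space containing subspaces whose Friedrichs matrix is $C$. Define $d_\qd(C)$ and $d_\ind(C)$ in the same way, but with the subspaces required to be pairwise quasi-disjoint and independent, respectively. If $D(N)$, $D_\qd(N)$ and $D_\ind(N)$ denote the maxima of these quantities over all admissible $N\times N$-matrices, then
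\begin{equation}\label{eq:known}
D(N)\le D_\qd(N)\le D_\ind(N)\le N(N-1).
\end{equation}

We know of no earlier improvement on \eqref{eq:known}, but discrete relatives of the question have been studied. A Friedrichs number vanishes precisely when the two projections commute, and Heunen, Fritz and Reyes \cite[Theorem~2]{HFR14} showed that any pattern of commutation among $N$ projections occurs in dimension $N$. Thus the positions of the zeros in $C$ can always be matched in linear dimension. In another direction, for coordinate subspaces the numbers $\|P_kP_\ell\|\in\{0,1\}$ describe the intersection graph of a family of sets. Every graph of order $N$ arises in this way from a ground set with at most $N^2/4$ points, by a theorem of Erd\H{o}s, Goodman and P\'osa \cite{EGP66}. It also arises from sets of total size at most $N^2/2$, by a theorem of Gy\H{o}ri and Kostochka, Chung and Kahn \cite{GyKo79, Chu81, Kah81}. These results rest on letting one point serve all the edges of a clique. That device is not available when angles are prescribed, because angles between lines obey the triangle inequality.

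Our purpose is to determine the growth of all three quantities in \eqref{eq:known}. In Section~\ref{sec:upper} we realise every admissible matrix in dimension $O(N\log N)$. In Section~\ref{sec:lower}, which is the main part of the paper, we show that the logarithm cannot be removed. With logarithms taken to base 2, as they are throughout, the outcome is that
$$\tfrac{1}{400}N\log N\le D(N)\le N(5\log N+4)$$
for all sufficiently large $N$. In Section~\ref{sec:quad} we show that the hypotheses behind \eqref{eq:rate} force quadratic growth, with the same leading constants as in the problems about sets:
$$\begin{aligned}
\lfloor N^2/4\rfloor+1&\le D_\qd(N)\le N^2/4+O(N),\\
\lfloor N^2/2\rfloor&\le D_\ind(N)\le N^2/2+O(N\log^2N).
\end{aligned}$$
Our constructions are real and our lower bounds are valid in complex spaces, so by complexification all of the results hold over both fields.

\section{Friedrichs matrices in low dimensions}\label{sec:upper}

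From now on all spaces are finite-dimensional. We begin with some standard observations. The fixed space of the positive operator $H=P_kP_\ell P_k$ is $M_k\cap M_\ell$, and $c(M_k,M_\ell)^2$ is the largest eigenvalue of $H$ below 1, or zero if there is none. In particular $M_k\cap M_\ell=\{0\}$ if and only if $\|P_kP_\ell\|<1$, and in this case $c(M_k,M_\ell)=\|P_kP_\ell\|$. The commutator $[P_k,P_\ell]$ satisfies
$$\|[P_k,P_\ell]\|^2=\|P_kP_\ell(I-P_k)\|^2=\|H-H^2\|.$$
Hence $c=c(M_k,M_\ell)$ vanishes if and only if $P_k$ and $P_\ell$ commute, and
\begin{equation}\label{eq:comm}
\|[P_k,P_\ell]\|^2=c^2(1-c^2)\quad\text{whenever }c^2\le 1/2.
\end{equation}
Finally, the Friedrichs matrix of an orthogonal direct sum $(M_k'\oplus M_k'')_k$ of two collections is the entrywise maximum of the two Friedrichs matrices. We may therefore realise different entries of a matrix in different summands, provided no summand exceeds any of the prescribed entries.

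The next result improves on \eqref{eq:known} by storing the leading binary digits of a whole row of the matrix in $O(\log N)$ dimensions. The remainders are small enough to share a common space.

\begin{thm}\label{thm:upper}
For $N\ge2$ we have $D(N)\le N(5\log N+4)$.
\end{thm}

\begin{proof}
Let $\lambda=1-N^{-2}$. Every admissible matrix is the entrywise maximum of one whose entries satisfy $c_{k,\ell}^2\le\lambda$ and one whose non-zero entries satisfy $c_{k,\ell}^2>\lambda$. We treat the two types separately.

Suppose first that $c_{k,\ell}^2\le\lambda$ for all $k,\ell$, and let $p=\lceil4\log N\rceil$. For $k<\ell$ write
$$c_{k,\ell}^2=\lambda\sum_{j=1}^p\varepsilon_{k,\ell,j}2^{-j}+\eta_{k,\ell},$$
where $\varepsilon_{k,\ell,j}\in\{0,1\}$ and $0\le\eta_{k,\ell}\le N^{-4}$. Let the vectors $e_{k,j}$ and $f_k$, where $1\le k\le N$ and $1\le j\le p$, form an orthonormal basis of $\RR^{N(p+1)}$, and put
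$$u_k=\sum_{j=1}^p(\lambda2^{-j})^{1/2}e_{k,j}+\sum_{\ell>k}\eta_{k,\ell}^{1/2}f_\ell.$$
The Gram matrix $G$ of $u_1,\dotsc,u_N$ is the sum of $\lambda(1-2^{-p})I$ and a positive semidefinite matrix of trace at most $N^{-2}$. So $I-G$ is positive semidefinite, and is the Gram matrix of some $y_1,\dotsc,y_N\in\RR^N$. The vectors $x_k=u_k\oplus y_k$ are then orthonormal in $X=\RR^{N(p+2)}$. Let $Q_\ell$ be the orthogonal projection onto
$$L_\ell=\Span\big(\{f_\ell\}\cup\{e_{k,j}:k<\ell,\ \varepsilon_{k,\ell,j}=1\}\big).$$
These projections commute. Moreover $Q_\ell x_k=0$ for $\ell\le k$, while $\|Q_\ell x_k\|=c_{k,\ell}$ for $\ell>k$. Let $M_k=\Span\{x_k\}\oplus L_k$, so that $P_k=E_k+Q_k$, where $E_k$ projects onto $\Span\{x_k\}$. For $k<\ell$ we have $P_kE_\ell=0$ and $E_kQ_\ell Q_k=E_kQ_kQ_\ell=0$, and therefore
$$P_kP_\ell P_k=(E_k+Q_k)Q_\ell(E_k+Q_k)=c_{k,\ell}^2E_k+Q_kQ_\ell.$$
Since $E_k$ and $Q_kQ_\ell$ are projections with orthogonal ranges, it follows that $c(M_k,M_\ell)=c_{k,\ell}$.

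Suppose next that every non-zero entry satisfies $c_{k,\ell}^2>\lambda$, and split the indices into two classes $A$ and $B$. Form the symmetric matrix with unit diagonal whose $(k,\ell)$-entry is $(1-c_{k,\ell}^2)^{1/2}$ if $k,\ell$ lie in different classes and $c_{k,\ell}\ne0$, all other entries being zero. Its off-diagonal entries are less than $1/N$, so it is the Gram matrix of unit vectors $x_1,\dotsc,x_N\in\RR^N$. Let $M_k=\Span\{x_k\}$ for $k\in A$ and $M_\ell=\{x_\ell\}^\perp$ for $\ell\in B$. If $x_k\perp x_\ell$ then $P_k$ and $P_\ell$ commute. For each remaining pair $k\in A$, $\ell\in B$ we have $\|P_\ell P_k\|=\|P_\ell x_k\|=c_{k,\ell}$. Thus we have realised the entries between $A$ and $B$, with zeros elsewhere. The binary digits of $k-1$ provide $\lceil\log N\rceil$ splittings which together separate all pairs of indices, so dimension $N\lceil\log N\rceil$ suffices in this case. Adding the two dimensions gives the result.
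\end{proof}

\section{Necessity of the logarithmic factor}\label{sec:lower}

In view of the linear bound in \cite{HFR14} one might suspect that the logarithm in Theorem~\ref{thm:upper} is an artefact of the use of binary digits. We now show that it is not.

Let $q$ be a prime and let $A$ and $B$ be disjoint copies of $\ZZ_q^2$. Join $(x,y)\in A$ to $(u,v)\in B$ if $y+v=xu$, and give this edge the label $\chi\in\{1,\dotsc,q\}$ with $\chi\equiv x+u\pmod q$. This familiar point-line incidence graph has $2q^2$ vertices and $q^3$ edges. Each vertex meets exactly one edge with each label, and the neighbourhoods $\Gamma(k)$ of the vertices satisfy
\begin{equation}\label{eq:C4}
|\Gamma(k)\cap\Gamma(k')|\le1,\quad k\ne k'.
\end{equation}
Let $C_q=(c_{k,\ell})$ be the admissible matrix, indexed by $A\cup B$, which vanishes on non-adjacent pairs and is determined on an edge with label $\chi$ by the conditions $c_{k,\ell}^2\le1/2$ and $4c_{k,\ell}^2(1-c_{k,\ell}^2)=\chi/q$.

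\begin{thm}\label{thm:lower}
For all sufficiently large primes $q$ we have $d(C_q)>\frac1{80}q^2\log q$. Consequently $D(N)\ge\frac1{400}N\log N$ for all sufficiently large $N$.
\end{thm}

The idea is that any economical realisation of $C_q$ must resemble the one in Theorem~\ref{thm:upper}. To each vertex $k$ we shall attach a list of at most $2^{p_k}$ numbers, where $\sum_kp_k$ is at most a constant multiple of the dimension. We then show that for nearly every edge the value $\chi/q$ is close to a number in the list of one of its two endpoints. This is impossible unless many of the $p_k$ are at least of order $\log q$.

Fix subspaces of a complex Hilbert space of dimension $d$ whose Friedrichs matrix is $C_q$, and note that $d\ge2$. The reflections $R_k=2P_k-I$ and $R_\ell=2P_\ell-I$ commute unless $k$ and $\ell$ are adjacent, in which case \eqref{eq:comm} gives
\begin{equation}\label{eq:label}
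\big\|\tfrac12[R_k,R_\ell]\big\|^2=\chi/q.
\end{equation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Hilbert--Schmidt inner product and norm. Sets of vertices are regarded as vectors over $\ZZ_2$, so that $+$ denotes symmetric difference. For $\beta\subseteq B$ let
$$\Pi_\beta=\prod_{\ell\in\beta}P_\ell\prod_{\ell\in B\setminus\beta}(I-P_\ell).$$
These mutually orthogonal projections sum to $I$. Let $m_\beta$ be the rank of $\Pi_\beta$, and call $\beta$ an \emph{atom} if $m_\beta>0$. Every operator $Y$ is the sum of its \emph{components}
$$Y^{[z]}=\sum_\beta\Pi_{\beta+z}Y\Pi_\beta,\quad z\subseteq B,$$
which are mutually orthogonal with respect to $\langle\cdot,\cdot\rangle$ and are self-adjoint if $Y$ is. The operator $Y^{[z]}$ anticommutes with $R_\ell$ for $\ell\in z$ and commutes with $R_\ell$ for $\ell\in B\setminus z$. We abbreviate $Y^{[\{\ell\}]}$ to $Y^{[\ell]}$.

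The same definitions can be made with $A$ in place of $B$, and the components of $R_k$ will always be taken with respect to the class not containing $k$. Then $R_k^{[z]}=0$ unless $z\subseteq\Gamma(k)$, and
\begin{equation}\label{eq:Parseval}
\sum_z\big(R_k^{[z]}\big)^2=\sum_\beta\Pi_\beta R_k^2\Pi_\beta=I.
\end{equation}
For any vertex $k$ and any $\ell\in\Gamma(k)$ define the self-adjoint operators
\begin{align*}
U_{k,\ell}&=R_k^{[\ell]}, & W_{k,\ell}&=R_k-R_k^{[\emptyset]}-R_k^{[\ell]},\\
V_k&=\sum_{|z|\ge2}R_k^{[z]}, & V_{k,\ell}&=\sum_{|z|\ge2,\ \ell\in z}R_k^{[z]}.
\end{align*}
The commutation rules for components show that
\begin{equation}\label{eq:split}
\tfrac12[R_k,R_\ell]=(U_{k,\ell}+V_{k,\ell})R_\ell,\qquad V_{k,\ell}R_\ell=\tfrac12[V_k,R_\ell]=\tfrac12[W_{k,\ell},R_\ell].
\end{equation}
Our first lemma says that, for fixed $\ell$, the supports of the operators $W_{k,\ell}$ overlap very little.

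\begin{lem}\label{lem:Omega}
For every ordered pair $(k,\ell)$ of adjacent vertices we have $\|W_{k,\ell}\|\le2$, and there is an orthogonal projection $\Omega_{k,\ell}$ which commutes with $R_k$ and satisfies $W_{k,\ell}=\Omega_{k,\ell}W_{k,\ell}\Omega_{k,\ell}$. These projections can be chosen so that, for every vertex $\ell$,
\begin{equation}\label{eq:overlap}
\sum_{k\in\Gamma(\ell)}\Omega_{k,\ell}\le(\log d)I.
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal A_{k,\ell}$ be the unital $*$-algebra generated by $R_k$ and the $R_j$ with $j\in\Gamma(k)\setminus\{\ell\}$. It is a direct sum of full matrix algebras, and we let $\Omega_{k,\ell}$ be the sum of the identities of the non-commutative summands. This projection is central in $\mathcal A_{k,\ell}$, and $(I-\Omega_{k,\ell})\mathcal A_{k,\ell}$ is commutative.

If $g_J=\prod_{j\in J}R_j$ with $J\subseteq\Gamma(k)\setminus\{\ell\}$, then $g_JR_k^{[z]}g_J=(-1)^{|z\cap J|}R_k^{[z]}$. Hence $W_{k,\ell}$ is the average of $R_k-g_JR_kg_J$ over all such $J$. Each of these operators has norm at most 2 and is annihilated on both sides by $I-\Omega_{k,\ell}$, so the same is true of $W_{k,\ell}$.

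Now fix $\ell$. By \eqref{eq:C4} two vertices in $\Gamma(\ell)$ have no common neighbour other than $\ell$, so the algebras $\mathcal A_{k,\ell}$, $k\in\Gamma(\ell)$, commute with one another. Suppose that $r$ of the commuting projections $\Omega_{k,\ell}$ have non-zero product. Then we may select a non-commutative summand from each of the $r$ algebras so that the identities of these summands have non-zero product. The range of this product carries a unital representation of the tensor product of the summands, which is a full matrix algebra of order at least $2^r$. Thus $2^r\le d$, and \eqref{eq:overlap} follows.
\end{proof}

To exploit this we use a weighted form of the edge-isoperimetric inequality for the discrete cube; see for instance \cite{Har76}. The proof is the usual induction.

\begin{lem}\label{lem:iso}
Let $w$ be a symmetric non-negative function on pairs of distinct atoms. Suppose that $\Lambda\ge0$ satisfies
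$$\sum_{\beta':\,\ell\in\beta+\beta'}w(\beta,\beta')\le\Lambda m_\beta$$
for every atom $\beta$ and every $\ell\in B$. Then the sum of $w$ over all ordered pairs of distinct atoms is at most $\Lambda d\log d$.
\end{lem}

\begin{proof}
We show that the sum over any non-empty family of atoms of total rank $m$ is at most $\Lambda m\log m$. This is clear for a single atom. A larger family can be split, according to membership of a suitable $\ell\in B$, into two non-empty families of total ranks $a\le b$. The ordered pairs which are separated contribute at most $2\Lambda a$. Since $a\log(1+b/a)\ge a$ and $b\log(1+a/b)\ge a$, we have
$$a\log a+b\log b+2a\le(a+b)\log(a+b),$$
which completes the induction.
\end{proof}

\begin{lem}\label{lem:HS}
We have
$$\sum_{k\in A\cup B}\|V_k\|_2^2\le8d\log^2d\qquad\text{and}\qquad\sum_{\ell\in B}\sum_{k\in\Gamma(\ell)}\big\|(U_{\ell,k}R_k)^{[\ell]}\big\|_2^2\le d\log d.$$
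\end{lem}

\begin{proof}
Let $w(\beta,\beta')=\sum_{k\in A}\|\Pi_{\beta'}V_k\Pi_\beta\|_2^2$. For fixed $k$ and $\beta$ the operators $R_k^{[z]}\Pi_\beta$ have mutually orthogonal ranges, and each component occurring in $V_{k,\ell}$ also occurs in $W_{k,\ell}$. By Lemma~\ref{lem:Omega}, therefore,
$$\begin{aligned}
\sum_{\beta':\,\ell\in\beta+\beta'}w(\beta,\beta')&=\sum_{k\in\Gamma(\ell)}\|V_{k,\ell}\Pi_\beta\|_2^2\le\sum_{k\in\Gamma(\ell)}\|W_{k,\ell}\Pi_\beta\|_2^2\\
&\le4\sum_{k\in\Gamma(\ell)}\|\Omega_{k,\ell}\Pi_\beta\|_2^2\le4m_\beta\log d.
\end{aligned}$$
Since $\Pi_\beta V_k\Pi_\beta=0$, Lemma~\ref{lem:iso} gives $\sum_{k\in A}\|V_k\|_2^2\le4d\log^2d$. The same holds with $B$ in place of $A$, and the first estimate follows.

For the second, let
$$w(\beta,\beta')=\sum_{k\in\Gamma(\ell)}\|\Pi_{\beta'}U_{\ell,k}R_k\Pi_\beta\|_2^2\quad\text{if }\beta+\beta'=\{\ell\},$$
and let $w(\beta,\beta')=0$ if $|\beta+\beta'|\ge2$. The operator $U_{\ell,k}R_k=-R_kU_{\ell,k}$ is skew-adjoint, so $w$ is symmetric. Moreover, the displayed sum is at most $\sum_k\|U_{\ell,k}\Pi_\beta\|_2^2\le m_\beta$, because $\sum_kU_{\ell,k}^2\le I$ by \eqref{eq:Parseval}. We conclude by applying Lemma~\ref{lem:iso} with $\Lambda=1$.
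\end{proof}

The lists are supplied by the next lemma. Its proof uses the classical Moore argument, by which a graph of large girth has few edges.

\begin{lem}\label{lem:list}
There exist integers $p_k\ge0$ with $\sum_{k\in A\cup B}p_k<4d$ and operators $\widehat V_{k,\ell}$, $\ell\in\Gamma(k)$, with the following properties. For each vertex $k$ there are at most $2^{p_k}$ distinct operators $\widehat V_{k,\ell}$, and
$$\sum_{\ell\in\Gamma(k)}\|V_{k,\ell}-\widehat V_{k,\ell}\|_2^2\le2\lceil\log d\rceil\,\|V_k\|_2^2.$$
\end{lem}

\begin{proof}
By symmetry it suffices to treat $k\in A$ and to achieve $\sum_{k\in A}p_k<2d$. Let $L=2\lceil\log d\rceil$ and $Z_k=\{z:R_k^{[z]}\ne0\}$. Choose a maximal, possibly empty, family $z_{k,1},\dotsc,z_{k,p_k}$ in $Z_k$ such that the sum of every non-empty subfamily has at least $L$ elements. By maximality we may choose, for each $z\in Z_k$, an element $\hat z$ of the $\ZZ_2$-span of this family such that $|z+\hat z|<L$. Let
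$$\widehat V_{k,\ell}=\sum_{z\in Z_k,\ |z|\ge2,\ \ell\in\hat z}R_k^{[z]}.$$
This depends on $\ell$ only through the set $\{j:\ell\in z_{k,j}\}$, so it takes at most $2^{p_k}$ values. By orthogonality of the components,
$$\sum_{\ell\in\Gamma(k)}\|V_{k,\ell}-\widehat V_{k,\ell}\|_2^2=\sum_{z\in Z_k,\ |z|\ge2}|z+\hat z|\,\big\|R_k^{[z]}\big\|_2^2\le L\|V_k\|_2^2.$$

It remains to bound $\sum_{k\in A}p_k$. Every $z_{k,j}$ is the sum of two distinct atoms. For each pair $(k,j)$ choose two such atoms and join them by an edge, thus obtaining a multigraph on at most $d$ vertices with $\sum_{k\in A}p_k$ edges. Suppose it has a cycle of length at most $L$, a double edge counting as a cycle of length 2. The sets attached to the edges of the cycle sum to zero. Fix an index $k$ which occurs on the cycle. The sets with this index sum to a subset of $\Gamma(k)$ with at least $L$ elements. But there are fewer than $L$ other sets, and by \eqref{eq:C4} each meets $\Gamma(k)$ in at most one point. This is a contradiction, so there is no such cycle.

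If there were $2d$ or more edges, then successively deleting vertices of degree at most 2 would leave a non-empty subgraph of minimum degree at least 3. In this subgraph the non-backtracking walks of length $L/2$ from a given vertex would have distinct endpoints, and there would be at least $3\cdot2^{L/2-1}>d$ of them. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $d\le\frac1{80}q^2\log q$. All implied constants below are absolute. Consider averages over the $q^3$ edges $(k,\ell)\in A\times B$. By Lemma~\ref{lem:HS} the averages of $\|V_k\|_2^2$ and $\|V_\ell\|_2^2$ are $O(\log^3q)$. By \eqref{eq:overlap} and Lemmas~\ref{lem:HS} and \ref{lem:list}, the square of each of the four numbers
\begin{equation}\label{eq:four}
\|\Omega_{k,\ell}V_\ell\|_2,\quad\big\|(U_{\ell,k}R_k)^{[\ell]}\big\|_2,\quad\|V_{k,\ell}-\widehat V_{k,\ell}\|_2,\quad\|V_{\ell,k}-\widehat V_{\ell,k}\|_2
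\end{equation}
has average $O(q^{-1}\log^4q)$. Call an edge \emph{good} if $\|V_k\|_2,\|V_\ell\|_2\le q^{1/20}$ and the numbers in \eqref{eq:four} are at most $q^{-9/20}$. By Markov's inequality all but $o(q^3)$ edges are good. We claim that the label of a good edge satisfies
\begin{equation}\label{eq:claim}
\chi/q=\max\big\{\|\widehat V_{k,\ell}\|^2,\|\widehat V_{\ell,k}\|^2\big\}+O(q^{-1/5}).
\end{equation}

Fix a good edge, write $\Omega=\Omega_{k,\ell}$ and $W=W_{k,\ell}$, and consider the skew-adjoint operators
$$E=U_{k,\ell}R_\ell,\quad E'=V_{k,\ell}R_\ell,\quad F=-U_{\ell,k}R_k,\quad F'=-V_{\ell,k}R_k.$$
Applying \eqref{eq:split} at both ends of the edge gives
$$\tfrac12[R_k,R_\ell]=E+E'=F+F',\qquad E'=\tfrac12[W,R_\ell],\qquad F'=\tfrac12[R_k,V_\ell].$$
Note that $\|E'\|_2,\|F'\|_2\le q^{1/20}$. Since $\Omega$ commutes with $R_k$, we also have
\begin{equation}\label{eq:OF}
\|F'\Omega\|_2=\|\Omega F'\|_2\le\|\Omega V_\ell\|_2\le q^{-9/20}.
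\end{equation}

We first show that $\Delta=E-F'=F-E'$ is small. Orthogonality of components gives $\langle E,E'\rangle=\langle F',F\rangle=0$, and hence
$$\|\Delta\|_2^2=\langle E-F',F-E'\rangle=\langle E,F\rangle+\langle F',E'\rangle.$$
Now $E=E^{[\ell]}$, so
$$|\langle E,F\rangle|\le\|E\|_2\|F^{[\ell]}\|_2\le\big(\|\Delta\|_2+q^{1/20}\big)q^{-9/20}.$$
Furthermore $(I-\Omega)E'(I-\Omega)=0$, because $W=\Omega W\Omega$, so by \eqref{eq:OF}
$$|\langle F',E'\rangle|=|\langle\Omega F'+(I-\Omega)F'\Omega,E'\rangle|\le2q^{-2/5}.$$
Thus $\|\Delta\|_2^2\le q^{-9/20}\|\Delta\|_2+3q^{-2/5}$, which implies that $\|\Delta\|_2\le3q^{-1/5}$.

Next we show that $E$ and $E'$ have almost orthogonal ranges. By \eqref{eq:OF} and the bound on $\Delta$ we have $\|\Omega E\|\le4q^{-1/5}$. Since $E$ anticommutes with $R_\ell$,
$$2E'E=[W,R_\ell]E=-WER_\ell-R_\ell WE,$$
and so $\|EE'\|=\|E'E\|\le\|WE\|\le2\|\Omega E\|\le8q^{-1/5}$. It follows that
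$$\begin{aligned}
\|E+E'\|^2&=\|EE^*+E'E'^*\|+O(q^{-1/5})\\
&=\left\|\begin{pmatrix}E^*E&E^*E'\\E'^*E&E'^*E'\end{pmatrix}\right\|+O(q^{-1/5})\\
&=\max\big\{\|E\|^2,\|E'\|^2\big\}+O(q^{-1/5}).
\end{aligned}$$
By \eqref{eq:label} the left-hand side is $\chi/q$, and in particular $\|E\|$ and $\|E'\|$ are $O(1)$. Finally, $\|E'\|=\|V_{k,\ell}\|$, while $\|E\|$ differs from $\|F'\|=\|V_{\ell,k}\|$ by at most $\|\Delta\|_2$. The bounds on the last two numbers in \eqref{eq:four} now give \eqref{eq:claim}.

By Lemma~\ref{lem:list} there are at most $40d/\log q\le q^2/2$ vertices $k$ with $p_k>\frac1{10}\log q$, and they meet at most $q^3/2$ edges. At any other vertex $k$ the number $\|\widehat V_{k,\ell}\|^2$ takes at most $q^{1/10}$ values. Since the labels at $k$ are distinct, each value lies within $O(q^{-1/5})$ of $\chi/q$ for only $O(q^{4/5})$ of the edges at $k$. So by \eqref{eq:claim} the total number of good edges is at most $q^3/2+O(q^{29/10})$. For large $q$ this is a contradiction, which proves the first assertion.

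For the second, note that $D$ is non-decreasing, as one sees by padding matrices with zeros. By the prime number theorem we may choose primes $q$ with $2q^2\le N$ and $2q^2/N\to1$ as $N\to\infty$. Then $D(N)\ge d(C_q)\ge(\frac1{320}-o(1))N\log N$.
\end{proof}

\begin{rem}
The proof uses the Friedrichs numbers only through the norms of the commutators. Together with \eqref{eq:comm} and Theorem~\ref{thm:upper} it therefore gives a quantitative counterpart of \cite[Theorem~2]{HFR14}: the least dimension in which the numbers $\|[P_k,P_\ell]\|$, $1\le k<\ell\le N$, can be prescribed arbitrarily in $[0,1/2]$ is of order $N\log N$.
\end{rem}

\section{Sharp estimates for quasi-disjoint and independent subspaces}\label{sec:quad}

The subspaces constructed in Section~\ref{sec:upper} typically have large pairwise intersections, and we now ask what happens under the hypotheses of \eqref{eq:rate}. Replacing $X$ by $M^\perp$ and each $M_k$ by $M_k\cap M^\perp$ leaves the Friedrichs matrix unchanged, so we consider only collections with $M=\{0\}$. Then $d_\qd(C)$ is the least dimension in which we can have $\|P_kP_\ell\|=c_{k,\ell}$ for all $k\ne\ell$, and both quasi-disjointness and independence are preserved by orthogonal direct sums. Whenever a construction involves only some of the indices, the remaining subspaces are understood to be zero. By convention a matrix of order 0 or 1 requires dimension 0.

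We need two constructions. The first shows that small entries cost little. It relies on a theorem of Kyng, Luh and Song \cite[Corollary~1.6]{KLS20}, according to which for any vectors $u_1,\dotsc,u_n\in\CC^m$ there are signs $\varepsilon_j\in\{\pm1\}$ such that
\begin{equation}\label{eq:KLS}
\Big\|\sum_{j=1}^n\varepsilon_ju_ju_j^*\Big\|\le4\Big\|\sum_{j=1}^n(u_ju_j^*)^2\Big\|^{1/2}.
\end{equation}

\begin{prp}\label{prp:small}
Every admissible $N\times N$-matrix $C$ satisfies
$$d_\ind(C)\le N+2^{10}\sum_{k<\ell}c_{k,\ell}^2.$$
\end{prp}

\begin{proof}
For each $k$ we partition $\{\ell:c_{k,\ell}>0\}$ into \emph{blocks at $k$}, the \emph{weight} of a block being the sum of $c_{k,\ell}^2$ over its elements. Each $\ell$ with $c_{k,\ell}^2\ge2^{-9}$ forms a \emph{heavy} block by itself. The other indices are placed one at a time into \emph{light} blocks, a block being closed as soon as its weight reaches $2^{-9}$. Every light block then has weight less than $2^{-8}$, and all blocks at $k$ except possibly one have weight at least $2^{-9}$. Regarding blocks at different indices as distinct, we obtain $m\le N+2^{10}\sum_{k<\ell}c_{k,\ell}^2$ blocks in total.

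Let $\alpha(k,\ell)$ be the block at $k$ containing $\ell$. Consider a symmetric matrix $H$, indexed by the blocks, with entry $\pm c_{k,\ell}$ in position $(\alpha(k,\ell),\alpha(\ell,k))$ whenever $c_{k,\ell}>0$, and with zeros elsewhere. We claim that $\|H\|<1$ for some choice of signs. The heavy blocks pair off into $2\times2$ direct summands of norm less than 1. For each pair $k<\ell$ with $0<c_{k,\ell}^2<2^{-9}$ let
$$u_{k,\ell}=c_{k,\ell}^{1/2}\big(e_{\alpha(k,\ell)}+e_{\alpha(\ell,k)}\big),$$
where $(e_\alpha)$ is the standard basis of $\RR^m$. The symmetric matrix $\sum(u_{k,\ell}u_{k,\ell}^*)^2$ has non-negative entries, and its row sum at a light block is four times the weight of that block. Its norm is therefore less than $2^{-6}$. By \eqref{eq:KLS} some signed sum of the matrices $u_{k,\ell}u_{k,\ell}^*$ has norm less than $1/2$. Deleting the diagonal at most doubles the norm and leaves the light part of $H$, so the claim holds.

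Thus $I+H$ is the Gram matrix of a basis $(x_\alpha)$ of $\RR^m$. Let $M_k$ be the span of the orthonormal vectors $x_\alpha$, where $\alpha$ runs over the blocks at $k$. These subspaces are independent. For $k\ne\ell$ the matrix of inner products between the bases of $M_k$ and $M_\ell$ has $\pm c_{k,\ell}$ as its only possible non-zero entry, so $\|P_kP_\ell\|=c_{k,\ell}$.
\end{proof}

The second construction turns large entries to our advantage. We write $C_S$ for the principal submatrix of $C$ with index set $S$.

\begin{prp}\label{prp:tensor}
Let $C$ be an admissible matrix whose index set is the disjoint union of $S$ and $S'$. Suppose there are unit vectors $\xi_k\in\RR^m$, $k\in S$, such that $|(\xi_k,\xi_{k'})|\le c_{k,k'}$ for distinct $k,k'\in S$. Then
$$d_\qd(C)\le d_\qd(C_S)+d_\qd(C_{S'})+m(|S'|+1).$$
\end{prp}

\begin{proof}
Let $Y$ be a real Euclidean space with an orthonormal basis consisting of vectors $e_\ell$, $\ell\in S'$, and one further vector. By Horn's theorem \cite{Hor54}, any finite sequence in $[0,1]$ whose sum is an integer is the diagonal of a real orthogonal projection. Using the extra coordinate to make the sum an integer, we obtain for each $k\in S$ an orthogonal projection $Q_k$ on $Y$ with $\|Q_ke_\ell\|=c_{k,\ell}$ for $\ell\in S'$. On $Y\otimes\RR^m$ let
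$$P_k=Q_k\otimes\xi_k\xi_k^*,\quad k\in S,\qquad P_\ell=e_\ell e_\ell^*\otimes I,\quad\ell\in S'.$$
For $k\in S$ and $\ell\in S'$ we have $\|P_kP_\ell\|=c_{k,\ell}$. For distinct $k,k'\in S$ we have $\|P_kP_{k'}\|\le|(\xi_k,\xi_{k'})|\le c_{k,k'}$, and the projections indexed by $S'$ are mutually orthogonal. It remains to form the direct sum with realisations of $C_S$ and $C_{S'}$.
\end{proof}

\begin{thm}\label{thm:qd}
We have $D_\qd(N)\le N^2/4+O(N)$.
\end{thm}

\begin{proof}
Let $s=2^{12}$. Given an admissible $N\times N$-matrix $C$, consider the graph whose edges are the pairs with $c_{k,\ell}\ge s^{-1/2}$. If it contains no complete bipartite subgraph $K_{s,s}$, then it has $O(N^{2-1/s})$ edges by the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST54}. In this case Proposition~\ref{prp:small} gives
$$d_\qd(C)\le N+N^2/8+O(N^{2-1/s}).$$
We may therefore fix a constant $\kappa\ge2s$ such that
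\begin{equation}\label{eq:induct}
d_\qd(C)\le N^2/4+\kappa N
\end{equation}
for all $N$ and all matrices of this kind. We prove \eqref{eq:induct} for the remaining matrices by induction on $N$.

Suppose then that $S_1,S_2$ are disjoint sets of $s$ indices such that $c_{k,\ell}\ge s^{-1/2}$ on $S_1\times S_2$. Let $(\xi_k)_{k\in S_1}$ be the standard basis of $\RR^s$, and let $(\xi_k)_{k\in S_2}$ be the normalised columns of a Hadamard matrix of order $s$. Then Proposition~\ref{prp:tensor} applies with $S=S_1\cup S_2$ and $m=s$. Using \eqref{eq:known} for $C_S$ and the induction hypothesis for $C_{S'}$, we find that
$$\begin{aligned}
d_\qd(C)&\le4s^2+(N-2s)^2/4+\kappa(N-2s)+s(N-2s+1)\\
&=N^2/4+\kappa N+3s^2+s-2s\kappa.
\end{aligned}$$
Since $\kappa\ge2s$, this gives \eqref{eq:induct}.
\end{proof}

For independent subspaces we remove one index at a time. The vectors $\xi_k$ will now be chosen successively at random, in the spirit of the orthogonal representations of Lov\'asz, Saks and Schrijver \cite{LSS89}.

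\begin{thm}\label{thm:ind}
We have $D_\ind(N)\le N^2/2+O(N\log^2N)$.
\end{thm}

\begin{proof}
Let $C$ be an admissible $N\times N$-matrix, and put $\tau=2\ln(2N)$ and $\gamma_0=2^{-5}$. Let $S$ be any set of $n\ge1$ indices. For $k\in S$ and $0<\gamma\le1$ let $n_k(\gamma)$ be the number of $\ell\in S$ with $c_{k,\ell}\ge\gamma$, and let
$$\delta_k=\max_{0<\gamma\le1}\big(n_k(\gamma)-\tau\gamma^{-2}\big).$$
Choose $j\in S$ for which $\delta_j$ is least. Write $\delta=\delta_j$ and $m=\lceil n-\delta\rceil$, and note that $-\tau\le\delta<n$.

We first construct unit vectors $\xi_k\in\RR^m$, $k\in S$, such that $|(\xi_k,\xi_\ell)|\le c_{k,\ell}$ for $k\ne\ell$. When we come to $k$, pick $\gamma$ with $n_k(\gamma)-\tau\gamma^{-2}\ge\delta$. At most $n-\delta-\tau\gamma^{-2}$ of the vectors $\xi_\ell$ already chosen have $c_{k,\ell}<\gamma$. So the orthogonal complement of these vectors has an orthonormal basis $y_1,\dotsc,y_t$ with $t\ge\tau\gamma^{-2}$. Let $\xi_k=t^{-1/2}\sum_i\pm y_i$, with independent uniformly random signs. For each other vector $\xi_\ell$ already chosen, Hoeffding's inequality shows that $|(\xi_k,\xi_\ell)|>\gamma$ with probability at most $2e^{-t\gamma^2/2}\le1/N$. There are fewer than $N$ such vectors, so some choice of signs is suitable.

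Let $J=\{k\in S:c_{j,k}\ge\gamma_0\}$ and $h=|J|$, and let $(e_k)_{k\in J}$ be an orthonormal basis of $\RR^h$. In $\RR^m\oplus\RR^h$ consider the independent subspaces
$$M_j=\RR^m,\qquad M_k=\Span\big\{c_{j,k}\xi_k+(1-c_{j,k}^2)^{1/2}e_k\big\},\quad k\in J.$$
They realise the entries $c_{j,k}$, $k\in J$, in dimension $m+h$, and they exceed no entry of $C$.

Let $\Sigma$ be the sum of $c_{j,k}^2$ over $k\in S\setminus J$. The definition of $\delta$ and the bound $\delta\ge-\tau$ imply that $n_j(\gamma)\le\delta+\min\{\tau\gamma^{-2},N+\tau\}$. Hence
$$\Sigma=\int_0^{\gamma_0}2\gamma\big(n_j(\gamma)-h\big)\,\mathrm{d}\gamma\le2^{-10}(\delta-h)+\tau\big(1+\ln(1+N/\tau)\big),$$
and consequently
\begin{equation}\label{eq:charge}
m+h+2^{10}\Sigma\le n+O(\log^2N).
\end{equation}

Now start with $S=\{1,\dotsc,N\}$, carry out this construction, delete $j$ from $S$, and repeat until $S$ is empty. The resulting summands realise all entries of $C$ which are at least $\gamma_0$. We add one more summand, obtained by applying Proposition~\ref{prp:small} to the matrix in which these entries are replaced by zeros. Each pair $k<\ell$ with $c_{k,\ell}<\gamma_0$ is counted in exactly one of the sums $\Sigma$. By \eqref{eq:charge} the total dimension is therefore at most
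$$N+\sum_{n=1}^N\big(n+O(\log^2N)\big)=N^2/2+O(N\log^2N),$$
as required.
\end{proof}

We finish with an example which shows that the leading terms in Theorems~\ref{thm:qd} and \ref{thm:ind} are best possible. It also shows that the Erd\H{o}s--Goodman--P\'osa number $\lfloor N^2/4\rfloor$ is never quite enough.

\begin{ex}\label{ex}
Let $N\ge2$. Split the indices into classes $A$ and $B$ of sizes $a=\lfloor N/2\rfloor$ and $b=\lceil N/2\rceil$, and fix $k_0\in A$ and $\ell_0\in B$. For $0<t<1$ let $C(t)$ be the admissible matrix which vanishes within each class, has $c_{k_0,\ell_0}=2^{-1/2}$, and has $c_{k,\ell}=t$ for all other $(k,\ell)\in A\times B$. Suppose that $\|P_kP_\ell\|=c_{k,\ell}$ for $k\ne\ell$. Subspaces in the same class are then orthogonal, so for $k\in A$ we have
$$\dim M_k\ge\sum_{\ell\in B}\tr(P_kP_\ell)\ge\sum_{\ell\in B}c_{k,\ell}^2.$$
If $t$ is close to 1 it follows that $\dim M_k\ge b$ for $k\in A$, and likewise that $\dim M_\ell\ge a$ for $\ell\in B$. Hence
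$$d_\ind(C(t))\ge2ab=\lfloor N^2/2\rfloor\qquad\text{and}\qquad d_\qd(C(t))\ge ab=\lfloor N^2/4\rfloor.$$

Suppose that $d_\qd(C(t))=ab$ for a sequence of values $t\to1$. In dimension $ab$ the above bounds on $\dim M_k$ and $\dim M_\ell$ must be equalities. Passing to a convergent subsequence of the projections, we obtain subspaces of $\FF^{ab}$ with the same dimensions and orthogonality relations, such that $\|P_{k_0}P_{\ell_0}\|=2^{-1/2}$ and $\|P_kP_\ell\|=1$ for all other $(k,\ell)\in A\times B$. For each of the latter pairs choose a unit vector $x_{k,\ell}\in M_k\cap M_\ell$. These $ab-1$ vectors are orthonormal, so their orthogonal complement is a line. The space $M_{k_0}$ contains a non-zero vector orthogonal to the $b-1$ vectors $x_{k_0,\ell}$, and hence to all the $x_{k,\ell}$, so it contains this line. For the same reason so does $M_{\ell_0}$, which contradicts $\|P_{k_0}P_{\ell_0}\|<1$. Thus $d_\qd(C(t))\ge\lfloor N^2/4\rfloor+1$ for $t$ close to 1.
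\end{ex}

\begin{rem}
By compactness, the two lower bounds in Example~\ref{ex} persist for all admissible matrices sufficiently close to $C(t)$. They therefore remain valid if the Friedrichs numbers are required to be non-zero and pairwise distinct, as in parts of \cite{DJRSSS17}. The constants implicit in Theorems~\ref{thm:qd} and \ref{thm:ind} are very large, and we do not know whether the lower bounds in Example~\ref{ex} are the exact values of $D_\qd(N)$ and $D_\ind(N)$. Nor do we know whether $D(N)/(N\log N)$ converges.
\end{rem}

\end{document}
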